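# Near-Optimal Homogenization of Heterogeneous Experts in Total Variation using Phase Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes error of $n$ conditionally independent experts is determined by the total variation distance $T$ between two product measures. Replacing every expert by the average expert gives a simpler distance $H$. Kontorovich proved that $T\ge cH$ with $0.1489<c\le 8/9$, conjectured the value $8/9$ for binary votes, and asked for the optimal constant and its extremizers. We show that $8/9$ is not the general constant: it fails as soon as the experts have three possible answers. The optimal constant is exactly $2/3$ for two experts and $9/14$ for three. Over all $n$ it lies between $e/(e+2)\approx0.576$ and $9/14\approx0.643$. For binary votes, we prove the $8/9$ conjecture for $n=2$, for every $n\ge54$, and for the remaining $n$ unless the optimal voting threshold is $2$ or $n-1$. In that case we obtain only $3/4$. We do not determine the exact general constant for $n\ge4$.

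## 1. Introduction

Label aggregation, ensemble prediction and naive Bayes classification all combine conditionally independent opinions about a hidden binary label. The optimal rule is classical (Nitzan & Paroush, 1982), but its error is hard to evaluate. Under a uniform prior it equals $(1-T)/2$, where $T$ is a total variation distance between product measures, and computing $T$ is #P-complete (Bhattacharyya et al., 2023).

A natural simplification treats the experts as identical, each with the average behavior of the crowd. For binary votes, the resulting distance $H$ is a difference of two binomial tails. The simplification is safe only if it cannot make the crowd look much better than it is.

Kontorovich (2026a) proved such a guarantee for binary votes: $T\ge cH$ with $c\approx0.0115$. He also showed that no constant above $8/9$ is possible, and conjectured that $8/9$ is correct. He then extended the inequality to arbitrary measurable spaces with $c>0.1489$, and left the optimal constant and the extremizing measures as an open problem (Kontorovich, 2026b). To our knowledge, $0.1489$ and $8/9$ were the best bounds in both settings.

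**Contributions.** We obtain the following results.

- *General constant:* We prove $e/(e+2)\le c\le 9/14$, which rules out $8/9$ (Theorem 3.1). The ratio between the upper and lower bounds falls from almost $6$ to less than $1.12$.
- *Extremizers:* For $n=2$ and $n=3$ we find the optimal constants, together with explicit measures that attain them in the limit.
- *Binary votes:* We prove the $8/9$ conjecture for all but finitely many $n$, and for every $n$ outside two voting thresholds. The constant is always at least $3/4$, and it tends to $1$ as the threshold moves away from $1$ and $n$ (Theorem 4.1).

### 1.1. Related work

**Homogenization.** Comparisons between heterogeneous and homogeneous Bernoulli sums go back to Hoeffding (1956). Kontorovich (2026a) combines an interpolation of the parameters with the anti-concentration bound of Baillon et al. (2016). Kontorovich (2026b) uses a one-dimensional representation of total variation. Kontorovich (2026c) treats $f$-divergences by Poissonizing the sampling multiplicities, and our general argument starts from the same multiplicities. Direct estimates of $T$ appear in Berend & Kontorovich (2015) and Avital et al. (2026).

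**Fourier methods.** We use the Hellinger transform (Le Cam, 1986) and the Cauchy representation of the kernel $\min(x,y)$ (see Vedaldi & Zisserman, 2012). Bounding a product of characteristic functions through its modulus is the device behind Haagerup's (1981) sharp Khintchine inequality.

## 2. Problem Setting

Expert $i\in\{1,\dots,n\}$ answers according to $P_i$ when the label is $0$ and according to $Q_i$ when it is $1$. All these measures live on one measurable space, and $n\ge2$. Let $\bar P=\frac1n\sum_iP_i$ and $\bar Q=\frac1n\sum_iQ_i$, and set
$$T=\mathrm{TV}\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big),\qquad H=\mathrm{TV}\big(\bar P^{\otimes n},\bar Q^{\otimes n}\big).$$

**Definition 2.1** (Homogenization constants). The constant $c_n$ is the largest number such that $T\ge c_nH$ for all spaces and all measures. We write $c=\inf_nc_n$. The constant $c_n^{\rm Ber}$ is defined in the same way for the space $\{0,1\}$.

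Sampling from $\bar P^{\otimes n}$ amounts to consulting $n$ experts drawn uniformly with replacement. Throughout, $N=(N_1,\dots,N_n)$ is the multinomial vector counting how often each expert is drawn.

**Three answers are enough to break $8/9$.** The gain comes from two experts whose rare decisive answers point in opposite directions.

**Lemma 2.2.** *For every $\varepsilon\in(0,1)$ there are two experts on $\{1,2,3\}$ with $T=\varepsilon$ and $H\ge\frac32\varepsilon-\frac12\varepsilon^2$.*

The construction is in Appendix A.

## 3. Theoretical Analysis

**Theorem 3.1.** *For every $n\ge2$,*
$$\frac1{1+2(1-1/n)^n}\;\le\;c_n\;\le\;\frac1{\mathbb E\max(N_1,N_2)} .$$
*Moreover, $c_2=2/3$ and $c_3=9/14$. Consequently,*
$$\frac e{e+2}\le c\le\frac9{14}.$$

For a pair $(P,Q)$ with densities $f,g$, the Hellinger transform is
$$\varphi(t)=\int_{\{fg>0\}}f^{1/2+\mathrm it}\,g^{1/2-\mathrm it}.$$
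It satisfies $|\varphi|\le1$ and is multiplicative over products. The reversed pair $(Q,P)$ has transform $\overline\varphi$.

**Lemma 3.2** (Classical). *If $\xi$ is a centered Cauchy variable of scale $1/2$, then $1-\mathrm{TV}(P,Q)=\mathbb E\,\mathrm{Re}\,\varphi(\xi)$.*

The lower bounds in Theorem 3.1 follow from the next statement.

**Proposition 3.3** (Phase cancellation). *Let $J=J(N)\in\{0,1\}$ be a symmetric function of $N$. Then*
$$H\le\big(1+\mathbb E|N_1-J|\big)\,T .$$

**Interpretation.** Resampling the experts changes both the modulus and the phase of the transform. Jensen's inequality controls the modulus. To control the phase, we add a copy of each missing expert and a reversed copy for each repeated draw. Extra observations can only increase total variation, and these restore the original phase exactly. The price is the expected number of copies added per expert. The proofs are in Appendix A.

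## 4. Binary Votes

Now let $P_i=\mathrm{Ber}(p_i)$ and $Q_i=\mathrm{Ber}(q_i)$, with average parameters $\bar p$ and $\bar q$. By symmetry and continuity, it suffices to consider $0<\bar p<\bar q<1$. The binomial likelihood ratio is monotone, so there is an *optimal threshold* $k\in\{1,\dots,n\}$ with
$$H=\mathbb P(\mathrm{Bin}(n,\bar q)\ge k)-\mathbb P(\mathrm{Bin}(n,\bar p)\ge k).$$
The substitution $(p,q)\mapsto(1-q,1-p)$ preserves $T$ and $H$ and sends $k$ to $n+1-k$. We write $k^*=\min(k,n+1-k)$.

**Theorem 4.1.** *For binary votes:*

1. *$T\ge\frac89H$ if $n\ge54$ or $k^*\ne2$.*
2. *$T\ge\frac34H$ in all cases.*
3. *$T\ge\big(1-\frac1{2(k^*-1)}\big)H$ if $k^*\ge2$.*

*In particular, $c_2^{\rm Ber}=8/9$ and $c_n^{\rm Ber}\ge8/9$ for all $n\ge54$.*

The case $k^*=1$ follows from explicit tests (Appendix B). For the other thresholds, we show that homogeneous experts maximize the expected modulus of the Hellinger transform. This gives the following bound (Appendix C).

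**Proposition 4.2.** *Let the optimal threshold satisfy $2\le k\le(n+1)/2$. Put*
$$\lambda=\frac{(n-2k+2)^2}{4(k-1)(n-k+1)},$$
*and let $Y$ have density proportional to $\cos^ny$ on $[0,\pi/2]$. Then*
$$\frac TH\ge\exp\Big(-\frac1{3n}-\frac1{12(2k-1)}-\frac1{12(2n-2k+1)}\Big)\;\mathbb E\sqrt{(1-\lambda\tan^2Y)_+}.$$

This exceeds $8/9$ when $k\ge3$. For $k=2$ we also compare the crowd with a Poisson experiment (Appendix D).

**Proposition 4.3.** *Let $G(\mu)=(1+\mu)e^{-\mu}$. Then $T\ge\frac e3\big(G(n\bar p)-G(n\bar q)\big)$.*

The proof builds a randomized vote in which every expert has the same influence, and integrates that influence along a path of product measures. Appendix E combines the three arguments.

## 5. Conclusion

The general homogenization constant is strictly below $8/9$, and it is now known within a factor of $1.12$. Binary votes behave strictly better than ternary ones, since $3/4>2/3$.

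Two questions remain open. We conjecture that $c=9/14$, but have proved the matching lower bound only for $n\le3$. The binary conjecture remains unproved when $3\le n\le53$ and the optimal threshold is $2$ or $n-1$.

## Impact Statement

These results bound how much the usefulness of a crowd can be overstated by treating its members as identical. They assume conditional independence and do not cover correlated errors.

## A. Proofs for general spaces

**Proof of Lemma 2.2.** Take
$$P_1=(1-\varepsilon)\delta_1+\varepsilon\delta_2,\quad Q_1=\delta_1,\quad P_2=\delta_3,\quad Q_2=(1-\varepsilon)\delta_3+\varepsilon\delta_1 .$$
The two products share only the atom $(1,3)$, which has mass $1-\varepsilon$ under both. So $T=\varepsilon$.

The event $\{(1,1),(1,3),(3,1)\}$ has probability $1-(1-\varepsilon)^2/4$ under $\bar Q^{\otimes2}$ and $(1-\varepsilon/2)^2-1/4$ under $\bar P^{\otimes2}$. The difference is $\frac32\varepsilon-\frac12\varepsilon^2$. ∎

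**Proof of Lemma 3.2.** Since $\mathbb Ee^{\mathrm i\xi x}=e^{-|x|/2}$, we have $\min(f,g)=\sqrt{fg}\;\mathbb E(f/g)^{\mathrm i\xi}$ on $\{fg>0\}$. Integrate, apply Fubini's theorem and take real parts. ∎

**Proof of Proposition 3.3.** Let $\varphi_i$ be the transform of $(P_i,Q_i)$ evaluated at $\xi$. Put $\Phi=\prod_i\varphi_i$ and $\rho=|\Phi|$. Lemma 3.2 gives
$$T=\mathbb E(1-\mathrm{Re}\,\Phi)\ge\mathbb E(1-\rho).\tag{1}$$
Define
$$\tau(N)=\mathrm{TV}\Big(\bigotimes_iP_i^{\otimes N_i},\bigotimes_iQ_i^{\otimes N_i}\Big).$$
Conditioning on the experts drawn and using convexity of total variation gives $H\le\mathbb E\,\tau(N)$.

Fix $N$. For each $i$, append $(J-N_i)_+$ copies of $(P_i,Q_i)$ and $(N_i-J)_+$ copies of $(Q_i,P_i)$. This does not decrease total variation. The enlarged pair has transform
$$\Phi^J\,w,\qquad w=\prod_i|\varphi_i|^{2(N_i-J)_+}\in[0,1].$$
Its modulus is $\prod_i|\varphi_i|^{K_i}$, where $K_i=N_i+|N_i-J|$. Its modulus exceeds its real part by $0$ if $J=0$, and by $w(\rho-\mathrm{Re}\,\Phi)$ if $J=1$. In both cases Lemma 3.2 yields
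$$\tau(N)\le\mathbb E_\xi\Big[1-\prod_i|\varphi_i|^{K_i}+\rho-\mathrm{Re}\,\Phi\Big].$$

Let $\beta=\mathbb E|N_1-J|$. By symmetry, $\mathbb EK_i=1+\beta$ for all $i$. Jensen's inequality gives $\mathbb E_N\prod_i|\varphi_i|^{K_i}\ge\rho^{1+\beta}$, which also holds trivially when $\rho=0$. Therefore
$$H\le T+\mathbb E\big[\rho-\rho^{1+\beta}\big]\le T+\beta\,\mathbb E(1-\rho)\le(1+\beta)T.$$
The second step uses $\rho^{1+\beta}\ge1-(1+\beta)(1-\rho)$, and the third uses (1). ∎

**Proof of Theorem 3.1.**

*Lower bounds.* Take $J=1$. Since $\mathbb EN_1=1$,
$$\mathbb E|N_1-1|=2\,\mathbb P(N_1=0)=2(1-1/n)^n<2/e .$$
This gives the general lower bound, $c_2\ge2/3$, and $c\ge e/(e+2)$.

For $n=3$, let $J$ be the median of $N$, which lies in $\{0,1\}$. Then $\sum_i|N_i-J|$ equals the range $R=\max_iN_i-\min_iN_i$. The range is $0$, $2$ or $3$ with probabilities $6/27$, $18/27$ and $3/27$. Thus $\mathbb ER=5/3$ and $\mathbb E|N_1-J|=5/9$, so $c_3\ge9/14$.

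*Upper bounds.* On $\{1,\dots,5\}$, take
$$P_1=(1-\varepsilon)\delta_1+\varepsilon\delta_2,\quad Q_1=\delta_1,\quad P_2=\delta_3,\quad Q_2=(1-\varepsilon)\delta_3+\varepsilon\delta_4,$$
and $P_i=Q_i=\delta_5$ for $i\ge3$. Each answer reveals whether it came from expert $1$, expert $2$ or another expert. Hence $H=\mathbb E\,\tau(N)$.

Given $N$, the two products share one atom, with masses $(1-\varepsilon)^{N_1}$ and $(1-\varepsilon)^{N_2}$. So
$$\tau(N)=1-(1-\varepsilon)^{\max(N_1,N_2)}.$$
In particular $T=\varepsilon$, and as $\varepsilon\to0$,
$$H/T\to\mathbb E\max(N_1,N_2)=1+\tfrac12\mathbb E|N_1-N_2| .$$
For $n=2$ the limit is $3/2$. For $n=3$ we have $\sum_{i<j}|N_i-N_j|=2R$, so $\mathbb E|N_1-N_2|=10/9$ and the limit is $14/9$. ∎

## B. A reduction and the extreme thresholds

**Lemma B.1.** *To lower bound $T$ in terms of $n,\bar p,\bar q$, we may assume that $0<p_i<q_i<1$ for all $i$.*

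*Proof.* Put $\kappa_i=0$ if $q_i\le p_i$, and otherwise put
$$\kappa_i=\frac{\sum_j(q_j-p_j)}{\sum_j(q_j-p_j)_+}\in(0,1].$$
Keep vote $i$ with probability $\kappa_i$, and otherwise redraw it from $\mathrm{Ber}(q_i)$. This channel cannot increase $T$. It fixes $q_i$, replaces $p_i$ by $q_i-\kappa_i(q_i-p_i)\le q_i$, and preserves $\bar p$.

Now move each $(p_i,q_i)$ slightly toward $(\bar p,\bar q)$. This preserves both averages and makes the inequalities strict. Continuity of $T$ finishes the proof. ∎

We assume this from now on, and write $d_i=q_i-p_i$ and $\bar d=\bar q-\bar p$.

**Lemma B.2.** *If $n=2$, then $H\le\frac98T$, and this is sharp.*

*Proof.* By symmetry, assume $k=2$. Put $m_i=(p_i+q_i)/2$, $x=d_1m_1$ and $y=d_2m_2$. Then
$$2H=2(\bar q^2-\bar p^2)=(d_1m_2+d_2m_1)+x+y .$$
Testing a single vote gives $T\ge d_i$, so $x,y\le T$. Testing whether both votes equal $1$ gives $T\ge d_1m_2+d_2m_1\ge2\sqrt{xy}$. From $(T-x)(T-y)\ge0$ we obtain $x+y\le T+xy/T\le5T/4$. Hence $2H\le9T/4$.

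Sharpness is due to Kontorovich (2026a). For $p=(1-2\varepsilon,\frac12)$ and $q=(1,\frac12+\varepsilon)$, we have $T=2\varepsilon$ and $H\ge\frac94\varepsilon-\frac34\varepsilon^2$. ∎

**Lemma B.3.** *If $n\ge3$ and $k^*=1$, then $H<\frac98T$.*

*Proof.* Assume $k=1$. The function $g(x)=\prod_i\big(1-\frac{x_i}{1+p_i}\big)$ maps $\{0,1\}^n$ into $[0,1]$. By the AM–GM inequality,
$$T\ge\mathbb E_pg-\mathbb E_qg=\frac{1-\prod_i(1-d_i)}{\prod_i(1+p_i)}\ge\frac{1-(1-\bar d)^n}{(1+\bar p)^n}.$$
Since $1-\bar p-u\le(1-\bar p)(1-u)$,
$$H=n\int_0^{\bar d}(1-\bar p-u)^{n-1}du\le(1-\bar p)^{n-1}\big(1-(1-\bar d)^n\big).$$
Thus $H/T\le(1+\bar p)(1-\bar p^2)^{n-1}\le(1+\bar p)^3(1-\bar p)^2$. The last expression is largest at $\bar p=1/5$, where it equals $3456/3125<9/8$. ∎

## C. Proof of Proposition 4.2

For $p=\sin^2\alpha$ and $q=\sin^2\alpha'$ with $0<\alpha<\alpha'<\pi/2$, put
$$\zeta=\sin(\alpha'-\alpha),\qquad\eta=\sin(\alpha'+\alpha).$$
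Then $\zeta<\eta$ and $\zeta\eta=q-p$. For $\psi\in[0,\pi/2]$, define the increasing function
$$\ell(\psi)=\frac{\zeta^2\eta^2}{\eta^2\cos^2\psi+\zeta^2\sin^2\psi}.$$
A subscript $i$ refers to $(p_i,q_i)$, and symbols without a subscript refer to $(\bar p,\bar q)$. We write $\Delta=\alpha'-\alpha$.

The substitution $\tan\chi=(\zeta/\eta)\tan\psi$ gives
$$\ell=\zeta^2\cos^2\chi+\eta^2\sin^2\chi,\qquad\ell\,d\psi=\zeta\eta\,d\chi,\qquad\ell\cos^2\psi=\zeta^2\cos^2\chi.\tag{2}$$

**Lemma C.1.** $\displaystyle 1-T\le\frac2\pi\int_0^{\pi/2}(1-\ell(\psi))^{n/2}d\psi .$

*Proof.* **Step 1: one expert.** Let $w_i=\log\frac{q_i(1-p_i)}{p_i(1-q_i)}$. Direct calculation gives $\tanh(w_i/4)=\zeta_i/\eta_i$ and
$$L_i:=1-|\varphi_i(\xi)|^2=\zeta_i^2\cos^2(w_i\xi/2)+\eta_i^2\sin^2(w_i\xi/2).$$

The tangent of a centered Cauchy variable of scale $s$ is Cauchy of scale $\tanh s$. Indeed, if $X$ has the latter law, the Poisson integral formula gives $\mathbb E\big(\frac{1+\mathrm iX}{1-\mathrm iX}\big)^m=e^{-2sm}$ for integers $m\ge0$. These moments identify the law of $\arctan X$ modulo $\pi$.

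The variable $w_i\xi/2$ has scale $w_i/4$. By (2), $L_i$ therefore has the law of $\ell_i(\psi)$ with $\psi$ uniform on $[0,\pi/2]$.

**Step 2: averaging.** By (2), for $\psi_0<\pi/2$,
$$\int_0^{\psi_0}\ell_i=d_i\arctan\big(d_i\tan\psi_0/\eta_i^2\big).$$
For $a\ge0$, the function $x\arctan(ax)$ has second derivative $2a/(1+a^2x^2)^2\ge0$. Its perspective $(d,v)\mapsto d\arctan(ad/v)$ is therefore jointly convex. It is also nonincreasing in $v$.

Next, $\eta^2$ is a concave function of $(p,q)$. To see this, put $x=1-2p$, $y=1-2q$, $A=\sqrt{1-x^2}$ and $B=\sqrt{1-y^2}$. Then $1-2\eta^2=xy-AB$. The Hessian of $xy-AB$ has positive diagonal entries $B/A^3$ and $A/B^3$, and determinant $\big(1-(AB-xy)^2\big)/(AB)^2\ge0$.

Thus $\frac1n\sum_i\eta_i^2\le\eta^2$. Jensen's inequality now gives
$$\frac1n\sum_i\int_0^{\psi_0}\ell_i\ge\int_0^{\psi_0}\ell\qquad(0\le\psi_0\le\pi/2).\tag{3}$$

**Step 3: rearrangement.** Let $L=\frac1n\sum_iL_i$. Fix $z\in[0,1]$ and choose $\psi_0$ with $2\psi_0/\pi=\mathbb P(L<z)$. Since $\ell_i$ is increasing, Step 1 gives $\mathbb E[L_i;L<z]\ge\frac2\pi\int_0^{\psi_0}\ell_i$. By (3),
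$$\mathbb E(z-L)_+\le\frac2\pi\int_0^{\psi_0}(z-\ell)\le\frac2\pi\int_0^{\pi/2}(z-\ell)_+ .$$
On $[0,1]$, the function $(1-x)^{n/2}$ is convex, nonincreasing and zero at $1$. It is therefore a nonnegative mixture of the functions $(z-x)_+$. By (1) and AM–GM,
$$1-T\le\mathbb E\prod_i(1-L_i)^{1/2}\le\mathbb E(1-L)^{n/2}\le\frac2\pi\int_0^{\pi/2}(1-\ell)^{n/2}.\qquad∎$$

We use the following Stirling bounds, valid for all $z>0$ (see Brent, 2021):
$$\Gamma(z+1)\le\sqrt{2\pi z}\,(z/e)^ze^{\frac1{12z}},\qquad\Gamma(z+\tfrac12)\ge\sqrt{2\pi}\,(z/e)^ze^{-\frac1{24z}}.\tag{4}$$

**Lemma C.2.** *With $\lambda_0=\eta^{-2}-1$,*
$$T\ge\sqrt{2n/\pi}\;e^{-\frac1{4n}}\;\mathbb E\sqrt{(1-\lambda_0\tan^2Y)_+}\;\int_0^\Delta\cos^{n-1}y\,dy .$$

*Proof.* Keep $\eta$ fixed and set $W(\zeta)=1-\frac2\pi\int_0^{\pi/2}(1-\ell)^{n/2}d\psi$. Then $W(0+)=0$ and $\partial_\zeta\ell=2\ell^2\cos^2\psi/\zeta^3$. By (2),
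$$W'(\zeta)=\frac{2n\eta}\pi\int_0^{\pi/2}(1-\zeta^2\cos^2\chi-\eta^2\sin^2\chi)^{n/2-1}\cos^2\chi\,d\chi .$$
The base is at least $(1-\zeta^2)(1-\eta^2\sin^2\chi)$, because the difference is $\zeta^2(1-\eta^2)\sin^2\chi$. Substituting $\sin y=\eta\sin\chi$ gives
$$W'(\zeta)\ge(1-\zeta^2)^{n/2-1}\,\frac{2n}\pi\int_0^{\pi/2}\cos^ny\,\sqrt{(1-\lambda_0\tan^2y)_+}\,dy .$$
By (4),
$$\int_0^{\pi/2}\cos^ny\,dy=\frac{\sqrt\pi\,\Gamma(\frac{n+1}2)}{2\,\Gamma(\frac n2+1)}\ge\sqrt{\frac\pi{2n}}\,e^{-\frac1{4n}}.$$
Integrate $W'$ from $0$ to $\sin\Delta$ and apply Lemma C.1. ∎

**Lemma C.3.** *With $x=k-\frac12$ and $x'=n-x$,*
$$H\le\sqrt{2n/\pi}\;\exp\Big(\frac1{12n}+\frac1{24x}+\frac1{24x'}\Big)\int_0^\Delta\cos^ny\,dy .$$

*Proof.* The incomplete beta formula for binomial tails gives $H=\int_\alpha^{\alpha'}f$, where
$$f(\theta)=\frac{2\,\Gamma(n+1)}{\Gamma(x+\frac12)\Gamma(x'+\frac12)}\sin^{2x}\theta\,\cos^{2x'}\theta .$$
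The maximum $M$ of $f$ is attained at $\sin^2\theta=x/n$. By (4), $M$ is at most the prefactor in the statement.

Weighted AM–GM gives $u^xv^{x'}\le(x/n)^x(x'/n)^{x'}(u+v)^n$. Taking $u=\sin\theta_1\sin\theta_2$ and $v=\cos\theta_1\cos\theta_2$ yields
$$\sqrt{f(\theta_1)f(\theta_2)}\le M\cos^n(\theta_2-\theta_1).$$
So the set $\{f>M\cos^ny\}$ has diameter at most $y$. The decreasing rearrangement of $f$ is therefore at most $M\cos^ny$ at $y$. Integrating over a set of length $\Delta$ proves the claim. ∎

**Lemma C.4.** $\lambda_0\le\lambda$.

*Proof.* Define $s\in(0,1)$ by $s\log\frac{\bar q}{\bar p}=(1-s)\log\frac{1-\bar p}{1-\bar q}$. The binomial likelihood ratio crosses $1$ at $ns$, so $k-1\le ns\le k$.

Put $\gamma=(\alpha+\alpha')/2$ and $u=\tan(\Delta/2)$. Then
$$\frac s{1-s}=\frac{\log(\cos\alpha/\cos\alpha')}{\log(\sin\alpha'/\sin\alpha)}=\frac{\operatorname{artanh}(u\tan\gamma)}{\operatorname{artanh}(u/\tan\gamma)} .$$
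The function $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$. Hence $s\le\sin^2\gamma\le\frac12$ if $\tan\gamma\le1$, and $s\ge\sin^2\gamma\ge\frac12$ otherwise. In both cases,
$$\eta^2=\sin^22\gamma\ge4s(1-s)\ge\frac{4(k-1)(n-k+1)}{n^2}.$$
The last step uses $k\le n-k+1$. Rearranging gives the claim. ∎

Dividing the bound of Lemma C.2 by that of Lemma C.3, and using Lemma C.4, proves Proposition 4.2. ∎

## D. Proof of Proposition 4.3

For $g:\{0,1\}^n\to[0,1]$, let $U_g(s)$ be the mean of $g$ under $\bigotimes_i\mathrm{Ber}(s_i)$.

**Lemma D.1.** *Let $r\in(0,1)^n$ and $\mu=\sum_ir_i$. There is a function $g:\{0,1\}^n\to[0,1]$ such that*
$$U_g(r)\ge\frac e3G(\mu),\qquad\partial_iU_g(r)=-\frac\mu{1+\mu}U_g(r)\quad\text{for all }i .$$

*Proof.* Put
$$\theta_i=\frac{1+\mu}{1+\mu+\mu r_i},\qquad y_i=1-\theta_ir_i=\frac{1+\mu-r_i}{1+\mu+\mu r_i},$$
so that $0<y_i\le\theta_i\le1$. Assign independent scores to the votes. A vote $x_i=0$ scores $0$. A vote $x_i=1$ scores $0$, $1$ or $2$ with probabilities $1-\theta_i$, $y_i$ and $\theta_i-y_i$. Let $g(x)$ be the probability that the total score is at most $1$. Then
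$$U_g(s)=\prod_i(1-\theta_is_i)\cdot\Big(1+\sum_i\frac{y_is_i}{1-\theta_is_i}\Big).$$
Thus $U_g(r)=(1+\mu)\prod_iy_i$. Since $(1+\mu)\theta_i-1=\mu y_i$,
$$\partial_i\log U_g(r)=-\frac{\theta_i}{y_i}+\frac1{(1+\mu)y_i}=-\frac\mu{1+\mu}.$$

It remains to show that $\sum_ih_\mu(r_i)\ge1-\log3$, where
$$h_\mu(z)=z+\log\frac{1+\mu-z}{1+\mu+\mu z}.$$
We have $h_\mu(0)=0$ and
$$h_\mu'(z)=-\frac{\kappa}{1-\kappa},\qquad\kappa=\frac{z(1+\mu z-\mu^2)}{(1+\mu)^2}<1\quad(0\le z\le1).$$

*Case $\mu\le1$.* Here $\kappa$ increases with $z$, so $h_\mu$ is concave. Hence
$$\sum_ih_\mu(r_i)\ge h_\mu(\mu)=\mu-\log(1+\mu+\mu^2).$$
The right side is decreasing on $[0,1]$ and equals $1-\log3$ at $\mu=1$.

*Case $\mu\ge1$.* Here $1+\mu z-\mu^2\le z$ for $z\le1$, so $\kappa\le z^2/(4\mu)$. It follows that $h_\mu'\ge h_1'/\mu$. By concavity of $h_1$,
$$h_\mu(r_i)\ge\frac{h_1(r_i)}\mu\ge\frac{r_i}\mu(1-\log3).$$
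Summing over $i$ finishes the proof. ∎

**Proof of Proposition 4.3.** With $w_i>0$ as in Lemma C.1, define a path from $p$ to $q$ by
$$\operatorname{logit}r_i(t)=\operatorname{logit}p_i+tw_i,\qquad t\in[0,1].$$
Put $\mu(t)=\sum_ir_i(t)$ and $S(x)=\sum_iw_ix_i$. For every fixed $g$,
$$\frac d{dt}U_g(r(t))=\sum_i\dot r_i\,\partial_iU_g=\mathrm{Cov}_t(S,g).\tag{5}$$

Let $u_*(t)=\frac e3G(\mu(t))$, so that $\dot u_*=-\frac\mu{1+\mu}\dot\mu\,u_*$. Fix $\sigma\in(0,1)$. Choose a test $f=\mathbb 1\{S<z\}+\omega\mathbb 1\{S=z\}$, with $\omega\in[0,1]$, such that $U_f(p)=\sigma u_*(0)$. Write $u(t)=U_f(r(t))$.

Suppose that $u(t)\le u_*(t)$ at some time $t$. Scale down the function of Lemma D.1 at $r(t)$ to obtain a $[0,1]$-valued $g$ with mean $u(t)$. Pointwise, $(f-g)(S-z)\le0$. Since $f$ and $g$ have the same mean, $\mathrm{Cov}_t(S,f)\le\mathrm{Cov}_t(S,g)$. By (5),
$$\dot u\le-\frac\mu{1+\mu}\dot\mu\,u .$$
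So $u/u_*$ is nonincreasing as long as it is at most $1$. It starts at $\sigma<1$, and therefore stays at most $\sigma$. Consequently,
$$T\ge u(0)-u(1)\ge\sigma\big(u_*(0)-u_*(1)\big).$$
Let $\sigma\to1$. ∎

## E. Proof of Theorem 4.1

By symmetry, assume $k=k^*$. Lemmas B.2 and B.3 cover $k=1$, which includes every instance with $n=2$.

For $x\ge0$ we have
$$\sqrt{(1-x)_+}\ge1-x,\qquad\sqrt{(1-x)_+}\ge1-\tfrac x2-\tfrac{x^2}2.\tag{6}$$
The second bound holds because its right side equals $(1-x)(1+x/2)$ and $(1-x)(1+x/2)^2\le1$. The Wallis recursion gives
$$\mathbb E\tan^2Y=\frac1{n-1},\qquad\mathbb E\tan^4Y=\frac3{(n-1)(n-3)},$$
the second formula requiring $n\ge4$.

**Thresholds $k\ge3$.** Here $n\ge5$ and $\lambda\le\frac{(n-4)^2}{8(n-2)}$. Therefore
$$\frac\lambda{n-3}\le\frac18,\qquad\frac\lambda{n-1}\le\frac18\Big(1-\frac9{2n}\Big).$$
The second inequality reduces to $n^2-n\ge18$. By the second bound in (6),
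$$\mathbb E\sqrt{(1-\lambda\tan^2Y)_+}\ge1-\frac{11}{128}\Big(1-\frac9{2n}\Big)\ge\exp\Big(-0.09\Big(1-\frac9{2n}\Big)\Big).$$
The last step uses convexity of $-\log(1-z)$ and $\log(128/117)<0.09$.

The sum $\frac1{12(2k-1)}+\frac1{12(2n-2k+1)}$ is largest at $k=3$, where it is at most $\frac1{60}+\frac1{12n}$. Proposition 4.2 gives
$$\log\frac HT\le\frac1{60}+0.09+\frac{5/12-0.405}n<0.11<\log\frac98 .$$

**Threshold $k=2$ with $n\ge7$.** We have
$$H=\int_{n\bar p}^{n\bar q}\Big(1-\frac1n\Big)\mu\Big(1-\frac\mu n\Big)^{n-2}d\mu .$$
The function $e^\mu(1-\mu/n)^{n-2}$ on $[0,n]$ is largest at $\mu=2$, and $G'(\mu)=-\mu e^{-\mu}$. Hence
$$H\le\gamma_n\big(G(n\bar p)-G(n\bar q)\big),\qquad\gamma_n=e^2\Big(1-\frac1n\Big)\Big(1-\frac2n\Big)^{n-2}.$$
Proposition 4.3 then gives $T\ge eH/(3\gamma_n)$. The expansion
$$\log\gamma_n=\sum_{j\ge1}\frac{2^{j+1}-j-1}{j(j+1)}\,n^{-j}=\frac1n+\frac5{6n^2}+\frac1{n^3}+\cdots$$
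has positive coefficients, so $\gamma_n$ decreases in $n$.

Since $\log\gamma_{54}<0.0189<\log(3e/8)$, we obtain $T\ge\frac89H$ for $n\ge54$. Since $\gamma_7<1.18<4e/9$, we obtain $T\ge\frac34H$ for $n\ge7$.

**Threshold $k=2$ with $3\le n\le6$.** Proposition 4.2 and the first bound in (6) give
$$\frac TH\ge\exp\Big(-\frac1{3n}-\frac1{36}-\frac1{24n-36}\Big)\Big(1-\frac{(n-2)^2}{4(n-1)^2}\Big).$$
For $n=3,4,5,6$ the right side exceeds $0.79$, $0.78$, $0.77$ and $0.76$, respectively. This completes parts 1 and 2.

**Part 3.** Put $j=k-1\ge1$, so that $n\ge2j+1$. The exponential factor in Proposition 4.2 is at least $1-\frac1{4j}$, and $\lambda/(n-1)\le\frac1{4j}$. The first bound in (6) gives
$$\frac TH\ge\Big(1-\frac1{4j}\Big)^2\ge1-\frac1{2j}.\qquad∎$$
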